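# On the Complexity of Uniform Comb Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avis and Tiwary proved that every relaxation of the TSP polytope on $n$ cities that implies the $(h,t)$-uniform comb inequalities has extension complexity $2^{\Omega(n/t)}$. They asked whether these inequalities can be separated in polynomial time. We show that their bound is optimal for all $h$ and $t$, up to the constant in the exponent and a polynomial factor. Their bound on $\mathcal H$-free extension complexity is optimal in the same sense when $h/t$ is bounded away from $0$ and $1$. In contrast, the polyhedron defined by the uniform comb inequalities and the degree equations alone has extension complexity $2^{\Theta(n)}$, however large the teeth are. Finally, we answer their question. At points of the subtour polytope, the $(h,t)$-uniform comb inequalities can be separated exactly in polynomial time, even when $h$ and $t$ are part of the input.

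## 1. Introduction

An exponentially large class of inequalities can be used in a linear program in two ways. One can find a small extended formulation that implies the whole class, or one can generate its members as needed with a separation algorithm. Fiorini et al. [9] ruled out small formulations for the TSP polytope. Rothvoß [17] did the same for the perfect matching polytope, for which separation is easy. This led Avis and Tiwary [2] to define $\mathcal H$-free extension complexity, in which the facets in a class $\mathcal H$ are left to an oracle and only the others are charged for.

In [3] they studied this measure through $(h,t)$-uniform combs, in which every tooth has $t$ vertices, $h$ of them in the handle. They proved a lower bound of $2^{\Omega(n/t)}$ for three quantities:

1. the size of any relaxation of the TSP polytope that implies these inequalities;
2. the extension complexity of the polyhedron that the inequalities define;
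3. the $\mathcal H$-free extension complexity, whenever $\mathcal H$ contains none of them.

The bound decays as the teeth grow, although the number of inequalities stays exponential. In this article we determine how much of this decay is real.

The first quantity turns out to be $2^{\Theta(n/t+\log n)}$ for all $h$ and $t$. In fact, one linear program of size $\mathrm e^{n/t}n^{O(1)}$ implies every comb inequality whose teeth all have at least $t$ vertices. The closest earlier construction, Carr's enumeration of backbones [6], gives size $n^{O(n/t)}$. For the second quantity, with no constraints added except the degree equations, we improve the lower bound to the optimal $2^{\Omega(n)}$. So the first two quantities, which are treated together in [3, Lemma 2], can be exponentially far apart. The third bound is optimal when $h/t$ is bounded away from $0$ and $1$.

We also settle the open problem with which [3] ends, the separation of uniform combs. Polynomial algorithms are known for teeth of size two [16] and for a fixed number of teeth [6]. They are also known for a superclass of the combs when the support is planar [14], and for a superclass of the simple combs [10]. Recently Finet and Drouin-Touchette [8] proved that comb separation over the subtour polytope is NP-hard, even if each tooth has one of the two shapes $(h,t)=(1,2)$ and $(2,4)$. We show that over the subtour polytope every *single* shape can be separated exactly in polynomial time. The degree of the polynomial is large, but it does not depend on $h$ or $t$.

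Section 2 fixes notation, and Section 3 explains why a few vertices per tooth should suffice to handle a comb. The main lemmas are proved in Section 4, and the four theorems are derived from them in Section 5.

## 2. Definitions

The extension complexity $\mathrm{xc}(P)$ of a polyhedron $P$ is the least number of inequalities in a linear system whose solution set projects onto $P$. We write $\mathrm{TSP}_n$ for the convex hull of the tours of $K_n=(V,E)$. Its affine hull is given by the degree equations $x(\delta(v))=2$. Its *$\mathcal H$-free extension complexity* is the extension complexity of the polyhedron defined by these equations and by the facets not in $\mathcal H$.

The set of edges between disjoint sets $X$ and $Y$ is $E(X:Y)$, and its weight is $x(X:Y)$. The indicator of a statement is $\mathbf 1[\cdot]$. All asymptotic constants are absolute.

### 2.1. Comb inequalities

A comb $C$ consists of a handle $H\subseteq V$ and an odd number $k\ge3$ of disjoint teeth $T_1,\dots,T_k$, whose *halves* $A_i=T_i\cap H$ and $B_i=T_i\setminus H$ are nonempty. Put

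$$L_C(x)=x(\delta(H))+\sum_{i=1}^k x(\delta(T_i)),\qquad \mathrm{sl}(C,x)=L_C(x)-3k-1 .$$

The comb inequality $\mathrm{sl}(C,x)\ge0$ defines a facet of $\mathrm{TSP}_n$, as does each inequality $x_e\ge0$ [13]. The *cells* of $C$ are the at most $2k+2$ classes into which the handle and teeth divide $V$.

Throughout, $1\le h<t\le n/3$ and $\ell=t-h$. The class $\mathcal C_{h,t}$ of *$(h,t)$-uniform* combs consists of those with $|A_i|=h$ and $|B_i|=\ell$ for all $i$. We let $U_{h,t}\subseteq\mathbb R^E$ be the polyhedron defined by these comb inequalities and the degree equations, and by nothing else.

In [3] the handle must also contain a vertex outside all teeth. Our results hold under that convention too, as explained at the end of Section 5.

### 2.2. Cuts and dominoes

Put $\sigma(S)=x(\delta(S))-2$. The *subtour polytope* consists of the points $x\ge0$ that satisfy the degree equations and have $\sigma(S)\ge0$ for all $\emptyset\ne S\subsetneq V$. For all $S,T$ and all disjoint $X,Y$, counting edges gives

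$$\sigma(S)+\sigma(T)=\sigma(S\cap T)+\sigma(S\cup T)+2x(S\setminus T:T\setminus S),\tag{1}$$

$$\sigma(S)+\sigma(T)=\sigma(S\setminus T)+\sigma(T\setminus S)+2x(S\cap T:V\setminus(S\cup T)),\tag{2}$$

$$x(X:Y)=1+\tfrac12\big(\sigma(X)+\sigma(Y)-\sigma(X\cup Y)\big).\tag{3}$$

We use Letchford's dominoes [14], restricted to one shape. A *domino* is a pair $(A,B)$ of disjoint sets with $|A|=h$ and $|B|=\ell$. Its tooth is $A\cup B$, and its weight is $w(A,B)=\frac12(\sigma(A)+\sigma(B)+\sigma(A\cup B))$. For $C\in\mathcal C_{h,t}$, let $F=\delta(H)\setminus\bigcup_iE(A_i:B_i)$. By (3),

$$1+\mathrm{sl}(C,x)=x(\delta(H))-\sum_i\big(1-\sigma(T_i)\big)=x(F)+\sum_i w(A_i,B_i).\tag{4}$$

## 3. Motivation

In the lower bound of [3], the teeth are chosen from $n/t$ fixed disjoint paths, so $n/t$ bits describe them. Describing arbitrary teeth can take $\Omega(n)$ bits, but a full description is not needed. The following is Carr's argument [6], combined with assignment duality so that the chosen vertices need not be paired in advance.

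For disjoint sets $X,Y$ of the same odd size $k\ge3$, let $\mathcal C(X,Y)$ be the class of combs with $k$ teeth in which each $A_i$ contains a vertex of $X$ and each $B_i$ contains a vertex of $Y$.

**Proposition 1.** *The set of $x\ge0$ that satisfy all inequalities of $\mathcal C(X,Y)$ has extension complexity $O(n^4)$.*

*Proof.* Let $\lambda$ be the minimum weight of a cut separating $X$ from $Y$. For $a\in X$ and $b\in Y$, let $\lambda_{ab}$ be the minimum of $x(\delta(T))$ over the sets $T$ with $T\cap(X\cup Y)=\{a,b\}$. By (2), inclusion-minimal minimizers for disjoint pairs are disjoint. Hence the minimum of $L_C(x)$ over $\mathcal C(X,Y)$ equals $\lambda+\min_\pi\sum_a\lambda_{a\pi(a)}$, where $\pi$ ranges over the bijections $X\to Y$.

By assignment duality, this is at least $3k+1$ exactly when there are numbers $y_v$, for $v\in X\cup Y$, with $\lambda_{ab}\ge y_a+y_b$ and $\lambda\ge3k+1-\sum_v y_v$. Each of these $k^2+1$ conditions is expressed by a flow under the capacities $x$. ∎

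If both halves of every tooth have $\Omega(t)$ vertices, a random pair $(X,Y)$ fits a given comb with probability $2^{-O(n/t)}$. This fails for small $h$. We will see that for a relaxation, one vertex anywhere in each tooth is enough.

## 4. Main Tools

### 4.1. Known results

In an *EF-protocol* for a matrix, Alice holds a row and Bob holds a column. They use private randomness, exchange bits, and output a nonnegative number whose expectation is the matrix entry. The cost is the worst-case number of bits. We write $\mathrm{rk}_+$ for nonnegative rank.

**Proposition 2** ([5, Theorem 1], [7]). *Let $S$ be the slack matrix of finitely many inequalities with respect to finitely many points that satisfy them. The least extension complexity of a polyhedron that contains the points and satisfies the inequalities is $\mathrm{rk}_+S$ or $\mathrm{rk}_+S-1$. The least cost of an EF-protocol for $S$ is $\log_2\mathrm{rk}_+S+O(1)$.*

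**Proposition 3** ([3, Lemma 2]). *The slack matrix of $\mathcal C_{h,t}$ with respect to the tours of $K_n$ has nonnegative rank $2^{\Omega(n/t)}$.*

**Proposition 4** ([5]). *Let $S$ be a nonnegative matrix indexed by sets $a,b\subseteq\{1,\dots,m\}$, with $S_{ab}=\rho$ if $a\cap b=\emptyset$ and $S_{ab}=\rho-1$ if $|a\cap b|=1$. If $\rho=O(1)$, then $\mathrm{rk}_+S=2^{\Omega(m)}$.*

**Proposition 5** ([11], [12, Section 10.4]). *Consider a family of sets $H\subseteq V$ defined by conditions of the forms $u\in H$, $u\notin H$ and $u\in H\Rightarrow v\in H$. A rational submodular function on this family, computable in polynomial time, can be minimized in polynomial time over the members that meet a given set in a given parity.*

### 4.2. Combs with a known transversal

A *transversal* of a comb is a set consisting of exactly one vertex from each tooth.

**Lemma 1.** *For every $Z\subseteq V$, the slack matrix of the combs with transversal $Z$, with respect to the tours, has nonnegative rank $O(n^8)$.*

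*Proof.* We give an EF-protocol. Alice has a comb, and the *colour* of a vertex $v$ is $\chi(v)=\mathbf 1[v\in H]$. For each $z\in Z$ she fixes a *mate* $z'$ of the opposite colour in the same tooth.

Bob orients his tour $\tau$ and lists $Z$ as $z_1,\dots,z_k$ in tour order, with cyclic indices. Let $P_i$ be the part of $\tau$ from $z_i$ to $z_{i+1}$, and let $T_i$ be the tooth containing $z_i$. Put $c_i=|P_i\cap\delta(H)|$ and $d_i=|\tau\cap\delta(T_i)|$.

*Splitting the slack into local terms.* Let $(u_i,v_i)=(z_i',z_i)$ if $z_i'$ lies on $P_{i-1}$, and let $(u_i,v_i)=(z_i,z_i')$ otherwise. Let $b_i$ be the number of colour changes in the sequence $z_i,v_i,u_{i+1},z_{i+1}$. Then $\sum_ib_i$ counts the colour changes in the cyclic sequence $u_1,v_1,\dots,u_k,v_k$. This number is $k+|\{i:\chi(u_i)=\chi(u_{i+1})\}|$.

For $1\le i\le k+1$, put $\gamma_i=(\chi(u_i)+i)\bmod2$. Then $\chi(u_i)=\chi(u_{i+1})$ exactly when $\gamma_i\ne\gamma_{i+1}$. Since $k$ is odd, $\gamma_{k+1}\ne\gamma_1$. So $\gamma$ changes $1+2\sum_is_i$ times, where $s_i=\mathbf 1[\gamma_i\ne\gamma_{i+1}=\gamma_1]$. Therefore

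$$\mathrm{sl}(C,\tau)=\sum_{i=1}^k\big(c_i+d_i-2-b_i+2s_i\big).\tag{5}$$

*Certifying one term.* Mark the vertices $z_{i-1},z_i,z_{i+1},z_i',z_{i+1}'$. They cut $\tau$ into directed arcs. Let $\bar c_i$ count the arcs in $P_i$ whose ends are separated by $H$. Let $\bar d_i$ count all arcs whose ends are separated by $T_i$. We claim that

$$\bar c_i+\bar d_i\ge2+b_i.\tag{6}$$

We always have $\bar d_i\ge2$, and $u_{i+1}$ always lies on $P_i$. If $z_i,v_i,u_{i+1},z_{i+1}$ lie on $P_i$ in this order, with repetitions allowed, then $\bar c_i\ge b_i$. Otherwise $v_i=z_i'$, and the tour visits $z_i,u_{i+1},z_i',z_{i-1}$ in this cyclic order, so $\bar d_i\ge4$. Also $\bar c_i\ge b_i-2$, because $b_i\le3$ and $\bar c_i\equiv b_i\pmod2$. This proves (6).

Call an edge of an arc an *$S$-return* if it crosses $\delta(S)$ towards the side on which the arc starts. An arc crosses $\delta(S)$ twice for each return, and once more if $S$ separates its ends. For $e\in\tau$, let $r_i(e)$ count how many of the following hold: $e$ is an $H$-return on $P_i$; $e$ is a $T_i$-return. Then

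$$c_i+d_i=\bar c_i+\bar d_i+2\sum_{e\in\tau}r_i(e).$$

*The protocol.* Bob picks $i$ and $e\in\tau$ independently and uniformly. He sends $z_1,z_i,z_{i+1}$ and the ends of $e$. Alice sends the three mates and the colours of all eight vertices, and says which ends of $e$ lie in $T_i$. Bob can now output

$$k\big(\bar c_i+\bar d_i-2-b_i+2s_i+2n\,r_i(e)\big).$$

This is nonnegative by (6) and has the right expectation by (5). The cost is $8\log_2n+O(1)$. ∎

### 4.3. Combs that are tight at a symmetric point

For the lower bound on $U_{h,t}$, we find a boundary point at which exponentially many combs are tight, and then perturb it.

**Lemma 2.** *Let $t\ge4$ and let $n$ be sufficiently large. There are a matching $M$ and a point $x^*\in U_{h,t}$ with the following properties. Exchanging the ends of any edge of $M$ fixes $x^*$. Some comb of $\mathcal C_{h,t}$ is tight at $x^*$. Every such comb has at most $100$ teeth, and has two distinct cells joined by $\Omega(n)$ edges of $M$.*

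*Proof.* Let $p\in\mathrm{TSP}_n$ have all coordinates equal to $2/(n-1)$. For $|S|\le n/2$ we have $|S|\le p(\delta(S))\le2|S|$. In particular, $L_C(p)\ge kt$ and $\mathrm{sl}(C,p)>0$ for all $C\in\mathcal C_{h,t}$.

Let $M$ cover all vertices if $n$ is even, and all but three if $n$ is odd. Let $q$ be $2$ on $M$, $1$ on the triangle of uncovered vertices, and $0$ elsewhere. The points $x^\theta=(1+\theta)p-\theta q$ satisfy the degree equations and have the required symmetry.

The average of $L_C$ over all relabellings of $q$ is $L_C(p)$. The values are not all equal: for $a_i\in A_i$ and $b_i\in B_i$, replacing matching edges $a_1b_1,a_2b_2$ by $a_1a_2,b_1b_2$ increases $L_C$. So some $C\in\mathcal C_{h,t}$ has $L_C(q)>L_C(p)$, and there is a largest $\theta\ge0$ with $x^\theta\in U_{h,t}$. Let $x^*=x^\theta$. Some comb is tight at $x^*$; let $C$ be any such comb.

Suppose $t\ge n/100$. Then $k\le100$. Tightness gives $\theta(L_C(q)-L_C(p))=\mathrm{sl}(C,p)>0$, so $L_C(q)>L_C(p)\ge3t$.

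Suppose $t<n/100$. Consider a uniform comb with three teeth whose handle takes one vertex from each edge of $M$ and one from the triangle, if present. At the point $3p-2q$, its left-hand side is at most $5-n/2+18t<0$. Hence $\theta<2$, and for $|S|\le n/8$ we get

$$x^*(\delta(S))\ge2|S|\big(\tfrac78(1+\theta)-\theta\big)\ge|S|.$$

Each tooth of $C$ thus contributes at least $4$. If $k\ge5$, deleting two teeth would give a violated comb. So $k=3$ and $x^*(\delta(H))<0$. It follows that $H$ and its complement both have more than $n/8$ vertices, and that $q(\delta(H))>p(\delta(H))\ge n/8$.

In both cases $k\le100$ and $L_C(q)=\Omega(n)$. So $\Omega(n)$ edges of $M$ join different cells, and there are at most $202$ cells. ∎

As in [9], we use positive semidefinite matrices to produce the disjointness pattern.

**Lemma 3.** *If $t\ge4$, then $\mathrm{xc}(U_{h,t})=2^{\Omega(n)}$.*

*Proof.* Take $x^*,M,p$ from Lemma 2 and its proof. Among the combs tight at $x^*$, let $C$ maximize $\mu=(3k+1)/\mathrm{sl}(C,p)$.

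Let $g$ assign complex numbers of modulus one to the vertices, with total $g(V)=0$. Put $y^g_{uv}=-2\,\mathrm{Re}(g_u\bar g_v)$. Then $y^g(\delta(S))=2|g(S)|^2$, so $y^g$ satisfies the degree equations. For small $\eta>0$, the point

$$x^g=(1-\eta-\eta\mu)\,x^*+\eta\mu\,p+\eta\,y^g$$

lies in $U_{h,t}$ for all such $g$. Indeed, the inequalities not tight at $x^*$ hold by continuity, and the tight ones hold by the choice of $\mu$. If $C'$ arises from $C$ by exchanging the ends of some edges of $M$, then

$$\mathrm{sl}(C',x^g)=2\eta\sum_S|g(S)|^2,\tag{7}$$

where $S$ ranges over the handle and teeth of $C'$.

Let $X,Y$ be the two cells given by Lemma 2. Among the edges of $M$ between them, select $m=\Omega(n)$ groups of four and $208$ further edges, leaving at least two unselected. For $b\subseteq\{1,\dots,m\}$, define $g^b$ as follows.

- The $X$-ends of group $j$ get the values $\beta,1,-\beta,-1$, where $\beta=1$ if $j\in b$ and $\beta=-1$ otherwise. The $X$-ends of the further edges get $1$.
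- The $Y$-end of each selected edge gets the negative of the value at its $X$-end.
- Of the other vertices, set aside $s$, with $2\le s\le204$, so that an even number remains in each cell. Give these $s$ vertices the $s$-th roots of unity. In each cell, give the rest equally many values $1$ and $-1$. These choices do not depend on $b$.

For $a\subseteq\{1,\dots,m\}$, obtain $C^a$ from $C$ by exchanging the ends of the first two edges of each group $j\in a$. The handle and each tooth $S$ of $C^a$ satisfy

$$g^b(S)=c_S+\epsilon_S\,(208-4|a\cap b|).$$

Here $|c_S|\le204$ and $\epsilon_S\in\{0,\pm1\}$, and neither depends on $a$ or $b$. Some $\epsilon_S$ is nonzero because $X\ne Y$.

By (7), $\mathrm{sl}(C^a,x^{g^b})=2\eta\,\psi(|a\cap b|)$ for a function $\psi\ge0$ with $\psi(0)=O(1)$ and $\psi(0)-\psi(1)\ge16$. After scaling, Proposition 4 applies to this matrix, and Proposition 2 gives the result. ∎

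### 4.4. Light dominoes lie along paths

For the rest of Section 4, $x$ is a point of the subtour polytope, $h\le\ell$, and $\varepsilon=1/100$. A domino is *light* if its weight is less than $\varepsilon$. Its halves and its tooth then have $\sigma<2\varepsilon$.

The next lemma is in the spirit of the polygon representation of near-minimum cuts [4]. Since teeth of equal size cannot be properly nested, it has a direct proof.

**Lemma 4.** *Given a set $\mathcal D$ of light dominoes, one can construct in polynomial time a graph $\Gamma$ of maximum degree at most two on the union of their teeth, such that:*

*(i) each tooth is the vertex set of a path of $\Gamma$, and one edge of this path, the* central edge *of the domino, divides it into the two halves;*

*(ii) every cycle of $\Gamma$ has at least $3t$ vertices;*

*(iii) every edge $uv$ of $\Gamma$ lies in a subset $N$ of some tooth, where $\sigma(N)<8\varepsilon$ and each vertex of $N$ belongs to exactly the same halves as $u$ or as $v$.*

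*Proof.* An *atom* is a maximal set of vertices, in the union of the teeth, that belong to exactly the same halves.

Fix a tooth $T$. A *split* of $T$ is a partition into two nonempty *sides* $T\cap S$ and $T\setminus S$. Here $S$ is either a half of a domino of $\mathcal D$ with tooth $T$, or any half or tooth from $\mathcal D$ that is not contained in $T$. By (1) and (2), every side $X$ has $\sigma(X)<4\varepsilon$. By (3), $x(X:T\setminus X)<1+4\varepsilon$, and so $x(X:V\setminus T)>1-4\varepsilon$.

No three sides are pairwise disjoint, since $x(\delta(T))<2+2\varepsilon$. No two splits cut $T$ into four nonempty parts. If they did, the edges between the parts would weigh at least $(8-x(\delta(T)))/2>3-\varepsilon$, whereas the two splits together weigh less than $2+8\varepsilon$.

Take an inclusion-minimal side $X_0$. By the second fact, every split has a side containing $X_0$. If two such sides were incomparable, their union would be $T$, and their complements and $X_0$ would contradict the first fact. So these sides form a chain, which cuts $T$ into a sequence of blocks.

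The blocks are exactly the atoms in $T$. Clearly no split divides an atom. Conversely, suppose that a half $S$ of a tooth $T'$ separates $u,v\in T$ but does not itself define a split. Then $S\subseteq T$ and $T'\ne T$. As $|T'|=|T|$, neither $T'$ nor its other half is contained in $T$, and one of these two sets separates $u$ from $v$.

A union of consecutive atoms of $T$ is the intersection of a prefix and a suffix, so it has $\sigma<8\varepsilon$ by (1). Call two atoms *adjacent* if they are consecutive in some tooth. By (3), adjacent atoms are joined by weight more than $1-4\varepsilon$. Each atom has cut weight below $2+8\varepsilon$, so it is adjacent to at most two others. Replace each atom by a path through its vertices, and join the paths of adjacent atoms end to end. The resulting graph $\Gamma$ satisfies (i) and (iii).

Suppose a cycle has vertex set $W$ with $|W|<3t\le n$. No tooth equals $W$, since otherwise all teeth in $W$ would coincide and its atoms would form a path. So two adjacencies lead from each tooth $T\subseteq W$ to $W\setminus T$, which gives $x(T:V\setminus W)<10\varepsilon$. A minimal cover of the cycle by teeth covers each vertex at most twice, so it has at most five members. Hence $x(\delta(W))<50\varepsilon<2$, a contradiction. ∎

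### 4.5. A submodular function of the handle

Fix $\mathcal D$ and $\Gamma$ as in Lemma 4. Fix also a set $\mathcal G$ of dominoes whose teeth are disjoint from each other and from $\Gamma$. Call $H\subseteq V$ *admissible* if:

- $A\subseteq H$ and $B\cap H=\emptyset$ for every $(A,B)\in\mathcal G$;
- every edge $uv$ of $\Gamma$ with $u\in H$ and $v\notin H$ is the central edge of some $(A,B)\in\mathcal D$ with $u\in A$.

The domino in the second condition is unique, and we call it *active*. The admissible sets form a family of the kind in Proposition 5. The number of active dominoes has the same parity as the number of vertices of $H$ with degree one in $\Gamma$.

We would like to minimize the middle expression in (4) over admissible sets. That expression need not be submodular, and the active teeth may overlap. We address both problems by changing the charge on edges whose ends are close in $\Gamma$.

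For $e\in E$, let $d(e)$ be the distance between its ends in $\Gamma$, or $\infty$ if no path joins them. If $d(e)<t$, let $P_e$ be the shortest such path. By (ii), it is the only one with fewer than $t$ edges. Define

$$\phi_e(H)=\begin{cases}|E(P_e)\cap\delta(H)|&\text{if }d(e)<2h\quad\text{(type 1)},\\ |e\cap H|-2\cdot\mathbf 1[V(P_e)\subseteq H]&\text{if }2h\le d(e)<t\quad\text{(type 2)},\\ \mathbf 1[e\in\delta(H)]&\text{otherwise}\quad\text{(type 3)},\end{cases}$$

$$f(H)=\sum_{e\in E}x_e\phi_e(H)-\sum_{(A,B)\text{ active or in }\mathcal G}\big(1-\sigma(A\cup B)\big).$$

A *run* is a component of $\Gamma-\delta(H)$ that is bounded at both ends by edges of $\Gamma\cap\delta(H)$. It is *inner* if it lies in $H$, and *outer* otherwise. A run is *short* if it is inner with fewer than $2h$ vertices, or outer with fewer than $2\ell$ vertices.

**Lemma 5.** *(a) The function $f$ is submodular on the admissible sets.*

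*(b) Suppose an admissible $H$ has no short run. Then the active dominoes have disjoint teeth, each satisfies $A\subseteq H$ and $B\cap H=\emptyset$, and $\sum_ex_e\phi_e(H)=x(\delta(H))$.*

*Proof.* (a) The functions $\phi_e$ of types 2 and 3 are submodular, and $\mathcal G$ contributes a constant. The rest of $f$ is a sum over the edges $uv$ of $\Gamma$. The term of $uv$ is $0$ if $uv\notin\delta(H)$. Otherwise it is $y_{uv}-1+\sigma(T)$, where $T$ is the active tooth at $uv$ and $y_{uv}$ is the weight of the type 1 edges whose paths use $uv$.

This term needs checking only for two admissible sets that cut $uv$ in opposite directions. Then there are two oppositely directed dominoes $(A,B)$ and $(A',B')$ at $uv$, with teeth $T$ and $T'$. Since $h\le\ell$, we have $T\cap T'=A\cup A'$. All edges of $E(A:A')$ have type 1, and their paths use $uv$. By (3) and (1),

$$2y_{uv}\ge2x(A:A')\ge2-\sigma(T\cap T')\ge2-\sigma(T)-\sigma(T'),$$

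which is the required inequality.

(b) Each half of an active domino starts at an end of a component of $\Gamma-\delta(H)$. A run that is not short has room for its two halves. Any other component is entered by at most one half, and contains it. This gives the first two assertions.

A type 1 path is too short to contain a run in its interior, so it crosses $\delta(H)$ at most once. A type 2 path with both ends in $H$ cannot contain an outer run, as $2\ell\ge t$, so it lies in $H$. Thus $\phi_e(H)=\mathbf 1[e\in\delta(H)]$ for all $e$. ∎

The main step is that short runs can be removed at no cost.

**Lemma 6.** *If an admissible $H$ has a short run, then it has a short run $I$ with $f(H\triangle I)\le f(H)$. The set $H\triangle I$ is admissible and has two fewer active dominoes.*

*Proof.* Choose for $I$ an inner run with fewer than $h$ vertices if there is one, and any short run otherwise. Flipping $I$ deactivates the two dominoes at its ends and affects no other domino. This proves the second assertion.

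Let $T_1,T_2$ be the teeth of these two dominoes, and put $\Delta_e=\phi_e(H\triangle I)-\phi_e(H)$. We must show that

$$\sum_ex_e\Delta_e\le\sigma(T_1)+\sigma(T_2)-2.\tag{8}$$

Number the vertices along $\Gamma$ so that $I=[1,m]$. Then

$$T_1=[1-\ell,h],\quad T_2=[m+1-h,m+\ell]\qquad\text{if $I$ is inner},$$

$$T_1=[1-h,\ell],\quad T_2=[m+1-\ell,m+h]\qquad\text{if $I$ is outer}.$$

These intervals intersect, and by (ii) their union does not wrap around a cycle. We use two facts.

**(F1)** $\Delta_e\le\mathbf 1[e\in\delta(I)]$ for all $e$.

**(F2)** If $I$ is inner, $e\in\delta(I)$ and $d(e)<t$, then $\Delta_e\le-1$.

For type 3, (F1) is clear. For type 1, $-\Delta_e$ is the number of boundary edges of $I$ on $P_e$, which gives both facts.

Now let $e$ have type 2. If $I$ is inner, then $P_e$ does not fit inside $I$. So if $P_e$ meets $I$, it contains a neighbour of $I$ outside $H$. The indicator in $\phi_e$ therefore does not change, and $\Delta_e=-|e\cap I|$. If $I$ is outer, the indicator cannot decrease, so $\Delta_e\le|e\cap I|$. If moreover both ends of $e$ lie in $I$, then $P_e\subseteq I$ by (ii), and $\Delta_e=0$. This proves (F1) and (F2).

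*Case 1: $I$ is inner and $m<h$.* Here $I\subseteq T_1\cap T_2$, and neither tooth contains the other. An edge of $\delta(I)$ has $d(e)<t$ unless it leaves $T_1\cup T_2$. By (F1) and (F2),

$$\sum_ex_e\Delta_e\le-x(\delta(I))+2x\big(T_1\cap T_2:V\setminus(T_1\cup T_2)\big).$$

Now (8) follows from $x(\delta(I))\ge2$ and (2).

*Case 2: every inner run has at least $h$ vertices.* Then $A\subseteq H$ for every active domino $(A,B)$. Let $X_1,X_2$ be the halves of $T_1,T_2$ that point away from $I$. Put

$$J=X_1\cup I\cup X_2,\qquad R=E(T_1\setminus T_2:T_2\setminus T_1).$$

The interval $J$ extends from the left end of $T_1$ to the right end of $T_2$. As the teeth have equal length, $J$ is either $T_1\cup T_2$ or $T_1\cap T_2$. We claim that

$$\Delta_e\le\mathbf 1[e\in\delta(J)]-\mathbf 1[e\in\delta(X_1)]-\mathbf 1[e\in\delta(X_2)]+2\cdot\mathbf 1[e\in R].\tag{9}$$

If $e\in R$, or if $e$ does not join two of the sets $X_1,I,X_2$, then the right-hand side is at least $\mathbf 1[e\in\delta(I)]$, and (F1) applies. Any other edge lies inside $T_1$ or inside $T_2$, so $d(e)<t$ and $P_e\subseteq J$. For such an edge we need $\Delta_e\le-1$ if it joins $I$ to some $X_j$, and $\Delta_e\le-2$ if it joins $X_1$ to $X_2$.

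- If $I$ is inner, (F2) gives the first bound. The second situation does not arise, because $m\ge h$ implies $E(X_1:X_2)\subseteq R$.
- If $I$ is outer, then $X_1,X_2\subseteq H$. So $\phi_e(H)$ equals $1$ in the first situation and $2$ in the second. Since $J\subseteq H\triangle I$, we have $\phi_e(H\triangle I)=0$.

This proves (9). Summing it and using $x(\delta(X_j))\ge2$ gives

$$\sum_ex_e\Delta_e\le\sigma(J)+2x(R)-2,$$

and (8) follows from (1). ∎

## 5. Applications

### 5.1. Extension complexity of uniform comb inequalities

We combine Lemma 1 with a random covering, in the manner of colour coding [1].

**Theorem 1.** *There is a polyhedron of extension complexity $O(\mathrm e^{n/t}n^{11})$ that contains $\mathrm{TSP}_n$ and satisfies every comb inequality whose teeth all have at least $t$ vertices. For all $1\le h<t\le n/3$, the least extension complexity of a polyhedron that contains $\mathrm{TSP}_n$ and satisfies $\mathcal C_{h,t}$ is $2^{\Theta(n/t+\log n)}$.*

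*Proof.* Fix $k$, and consider a comb with $k$ teeth, each of size at least $t$. A random $k$-set is a transversal with probability at least

$$t^k\Big/\binom nk\ \ge\ \frac{k!}{(n/t)^k}\ \ge\ \mathrm e^{-n/t}.$$

There are fewer than $(2n)^n$ such combs. By the union bound, some list of $\lceil\mathrm e^{n/t}n\ln(2n)\rceil$ sets contains a transversal of each. Sum the bound of Lemma 1 over the lists for all $k$, and apply Proposition 2. This gives the upper bound.

For the lower bound, Proposition 3 gives $2^{\Omega(n/t)}$. It remains to see that the slack matrix has rank at least $n-1$. Its row space is a quotient of the permutation module of $S_n$ on $E$. The nontrivial irreducible constituents of this module have dimensions $n-1$ and $n(n-3)/2$. One of them occurs in the row space, because a facet slack is not constant on tours. ∎

Thus a relaxation of polynomial size exists exactly when $t=\Omega(n/\log n)$. The polyhedron defined by the inequalities themselves behaves differently.

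**Theorem 2.** *For all $1\le h<t\le n/3$, the polyhedron $U_{h,t}$, defined by $\mathcal C_{h,t}$ and the degree equations alone, has extension complexity $2^{\Theta(n)}$.*

*Proof.* The lower bound is Lemma 3 for $t\ge4$. For $t\le3$ it follows from Propositions 2 and 3.

For the upper bound, call $T$ an $H$-tooth if $|T|=t$ and $|T\cap H|=h$. Introduce a variable $y_{H,W}$ for each $H$ and each disjoint union $W$ of $H$-teeth. Impose:

- $y_{H,\emptyset}=x(\delta(H))$;
- $y_{H,W\cup T}\le y_{H,W}+x(\delta(T))$ for each $H$-tooth $T$ disjoint from $W$;
- $y_{H,W}\ge3k+1$ whenever $|W|=kt$ with $k\ge3$ odd.

With the degree equations, this shortest-path system projects onto $U_{h,t}$. It has $O(6^n)$ inequalities. ∎

### 5.2. $\mathcal H$-free extension complexity

Theorem 2 of [3] gives the lower bound $2^{\Omega(n/t)}$ whenever $\mathcal H\cap\mathcal C_{h,t}=\emptyset$. Our Theorem 1 does not show this to be tight, since the facets of that relaxation need not be facets of $\mathrm{TSP}_n$. We use Proposition 1 instead.

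**Theorem 3.** *For all $1\le h<t\le n/3$, there is a set $\mathcal H$ of facets with $\mathcal H\cap\mathcal C_{h,t}=\emptyset$ for which the $\mathcal H$-free extension complexity of $\mathrm{TSP}_n$ is at most*

$$\left(\frac{\mathrm e^2t^2}{h(t-h)}\right)^{n/t}n^{O(1)}.$$

*This is $2^{O(n/t)}n^{O(1)}$ when $h/t$ lies in a fixed closed subinterval of $(0,1)$.*

*Proof.* Let $(X,Y)$ be a random pair of disjoint $k$-sets. A given comb of $\mathcal C_{h,t}$ with $k$ teeth belongs to $\mathcal C(X,Y)$ with probability at least

$$(h\ell)^k\Big/\binom nk^2\ \ge\ \mathrm e^{-2n/t}\,(h\ell/t^2)^{n/t}.$$

As in Theorem 1, some list of $(\mathrm e^2t^2/(h\ell))^{n/t}n^{O(1)}$ classes $\mathcal C(X,Y)$ covers $\mathcal C_{h,t}$. Let $\mathcal H$ consist of all facets other than the nonnegativity facets and those defined by combs in the listed classes. The remaining facets define exactly the intersection of the corresponding polyhedra of Proposition 1 with the affine hull of $\mathrm{TSP}_n$. ∎

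### 5.3. Separation

**Theorem 4.** *There is a polynomial time algorithm that, given $h$, $t$ and a rational point $x$ of the subtour polytope, finds an $(h,t)$-uniform comb inequality violated by $x$ or decides that none exists.*

*Proof.* Complementing the handle does not change a comb inequality, so assume $h\le\ell$.

*The algorithm.* The halves of a domino of weight less than $1$ have cut weight less than $4$, which is twice the minimum cut weight. Such cuts can be listed in polynomial time [15], and hence so can all dominoes of weight less than $1$.

Try every pair $(\mathcal G,T^*)$, where $\mathcal G$ is a set of at most $101$ listed dominoes with disjoint teeth, and $T^*$ is either empty or the tooth of a light domino. For each pair, do the following.

1. Let $\mathcal D$ consist of the light dominoes that avoid $T^*$ and all teeth of $\mathcal G$. Construct $\Gamma$ by Lemma 4.
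2. Minimize $f$ over the admissible sets, if there are any, for which $|\mathcal G|$ plus the number of active dominoes is odd. Lemma 5(a) and Proposition 5 allow this in polynomial time.
3. If the minimum is less than $1$, apply Lemma 6 until no short run remains. Output the resulting $H$, with the active teeth and the teeth of $\mathcal G$.

If no pair gives an output, report that no inequality is violated.

*Every output is a violated uniform comb.* By Lemma 5(b), the output teeth $T_i$ are disjoint, each meets $H$ in $h$ vertices, and

$$x(\delta(H))-\sum_i\big(1-\sigma(T_i)\big)=f(H)<1.$$

The number of teeth is odd. It is not $1$, since the left-hand side would then be at least $1$. By (4), the output is a violated member of $\mathcal C_{h,t}$.

*A violated uniform comb leads to an output.* Let $C\in\mathcal C_{h,t}$ be violated, with handle $H$ and edge set $F$ as in (4). Then $x(F)<1$, all dominoes of $C$ are listed, and at most $99$ of them are not light.

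Call the tooth of a light domino *bad* if the edges of $F$ inside it weigh more than $1/2$. Any two bad teeth intersect. Let $T^*$ be a bad tooth, or the empty set if there is none.

At most two light teeth of $C$ meet $T^*$. Indeed, if one of them equals $T^*$, it is the only one. Otherwise $T^*$ divides each of them, so by (3) each contains edges of $\delta(T^*)$ of weight more than $1-\varepsilon$, while $x(\delta(T^*))<2+2\varepsilon$.

Let $\mathcal G$ consist of the dominoes of $C$ that are not light or that meet $T^*$. The algorithm tries this pair $(\mathcal G,T^*)$. The corresponding $\mathcal D$ contains all other dominoes of $C$, and none of its teeth is bad.

Let $uv$ be an edge of $\Gamma$ in $\delta(H)$, and take $N$ from Lemma 4(iii). By (3), $x(N\cap H:N\setminus H)>1-4\varepsilon$. Since $N$ lies in a tooth that is not bad, one of these edges is outside $F$. That edge joins $A_i$ to $B_i$ for some $i$. The domino $(A_i,B_i)$ meets $\Gamma$, so it belongs to $\mathcal D$. By (iii), one of $u,v$ lies in $A_i$ and the other in $B_i$. By (i) and (ii), $uv$ is its central edge.

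Hence $H$ is admissible, and its active dominoes are exactly the dominoes of $C$ outside $\mathcal G$. Every run contains two disjoint halves of $C$, so no run is short. By Lemma 5(b) and (4), $f(H)=1+\mathrm{sl}(C,x)<1$, and the algorithm produces an output. ∎

**Remark.** Suppose, as in [3], that the handle must contain a vertex outside all teeth, so that $3t<n$. The proofs of Theorems 1 and 3 and of Lemmas 2 and 3 apply unchanged. In Theorem 2, impose the last family of inequalities only when $H\not\subseteq W$. In Theorem 4, also guess the extra vertex, discard the dominoes that contain it, and fix its side of the handle. This vertex lies outside $\Gamma$, so Lemma 6 never moves it.

For very unequal halves, such as $h=1$, the exponent in Theorem 3 exceeds that of the lower bound by a factor of order $\log t$. Theorem 1 shows that this gap cannot be closed by a better lower bound on the slacks of uniform combs with respect to tours. We leave open whether a better choice of $\mathcal H$ removes it.
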